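# AN OPEN SET OF RELAXED OPTIMAL CONTROL PROBLEMS WITH INFINITELY MANY LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A descent algorithm for a nonconvex problem can be caught by a local minimum of the cost. How much a convergence theorem tells us about such an algorithm therefore depends on how many local minima there are.

In nonlinear programming the answer is reassuring. A generic smooth function has finitely many critical points in a compact set, and the corresponding nondegeneracy conditions for constrained problems are also generic [11]. Even without genericity, Sard's theorem confines the critical values to a null set. This carries over to control problems in which the minimizer of the Hamiltonian is unique and smooth, because shooting reduces them to finite dimensions (see [3] for generic properties of such problems). For general control problems, Williamson and Polak [14] supplied the missing compactness. They showed that the strong variations algorithm of Mayne and Polak [9] always has relaxed accumulation points, and that these satisfy the minimum principle. One might expect the rest of the finite dimensional picture to follow, at least after a small perturbation of the data.

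We show that it does not. **For every state dimension $n\ge5$ there is a $C^2$-open set of problems with four control values, in each of which the costs of the relaxed strong local minimizers are dense in an interval.** The set is open with respect to the dynamics, both costs and the initial state. The problems have no state or terminal constraints, and one of them has affine dynamics and convex quadratic costs for each control value. Given $D>0$, the set can be chosen so that, near every level in the interval and for all small $d$, there are at least $d^{-D}$ disjoint wells of depth $d$. Each well captures the algorithm of [9]. The precise statements are Theorems 1 and 2.

The closest earlier work is of two kinds. Kupka [6] showed that chattering extremals persist under perturbation, and Zelikin, Lokutsievskiy and Hildebrand [15] found persistent chaotic families of them. Their model problems are convex and have a single optimum. Kupka [5] also showed that Sard's theorem fails in Hilbert space, and specially constructed control systems now disprove the sub-Riemannian Sard conjecture [7], [12]. Those results concern critical points, whereas ours concerns local minima which no small perturbation can reduce to a finite number. It resembles Newhouse's theorem on infinitely many sinks [10], but holds throughout an open set.

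The proof starts from a model whose cheapest trajectories spiral into a point and out again, with a choice of route at every turn. The spirals survive a perturbation if six quantities vanish at their centre. Four can be cancelled by moving the centre. The other two are cancelled by the choice of route, which acts on the costate through the terminal cost. Thus the local minimizers themselves restore the degeneracy that produces them.

Several ideas are borrowed. Similar spirals cause nonuniqueness in the Skorokhod problem [1]. Covering an open set by discrete choices at successive scales is the mechanism of the blenders of Bonatti and Díaz [2]. We integrate by parts as Goh does [4], and we minimize under constraints which turn out to be inactive, as Mather does [8].

Sections 2 and 3 describe the problems, Section 4 contains the estimates, and Section 5 constructs the wells. Section 6 draws the consequences for algorithms. Two elementary lemmas are proved in the appendices.

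## 2. Wells and Extremals of the Relaxed Optimal Control Problem

Let $T=[-1,1]$ and $U=\{1,2,3,4\}$. We consider the problem

$$\min\ g(u)=\int_T L(x(t),u(t),t)\,dt+\Phi(x(1)),\tag{1}$$

$$\dot x=f(x,u,t),\qquad x(-1)=x_0\in R^n,\qquad u(t)\in U.\tag{2}$$

**Assumption 1:** The functions $f$, $L$ and $\Phi$ are $C^2$ in $(x,t)$, and all trajectories remain in a compact set.

A relaxed control is a measurable function $w$ from $T$ into the simplex with vertices $e_1,\dots,e_4\in R^4$. The relaxed problem replaces $f$ and $L$ by their averages with weights $w_i$ [13], [14]. It is also the ordinary problem for the corresponding control-affine system on the simplex.

Fix $y_+\in R^4$ with coordinate sum $1$. We represent $w$ by its *path*

$$y(t)=-y_++\int_{-1}^t w .$$

The coordinates of $y(t)$ add up to $t$. The set $\mathcal Y$ of paths is convex, and it is compact under uniform convergence, which is convergence in the sense of control measures. For a difference $\Delta$ of two paths we put

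$$\|\Delta\|=|\Delta(1)|+\int_T|\Delta|\,dt .$$

**Definition 1:** Let $W\subset\mathcal Y$ be nonempty and compact, and let $g(W)=\min_W g$. We call $W$ a *well of depth* $d>0$ if it is a relatively open subset of $\{g\le g(W)+d\}$.

A connected subset of this sublevel set which meets $W$ lies in $W$. The set $W\cap\{g<g(W)+d\}$ is open in $\mathcal Y$, so the minimizers of $g$ on $W$ are local minimizers. In our problems the four vectors $f(x,i,t)$ are affinely independent. The map from paths to trajectories is then a homeomorphism onto its image, and local minimizers are strong local minimizers.

Let $f_i=f(x,i,t)$ and $H_i=L(x,i,t)+\lambda\cdot f_i$. The costate of a path solves $\dot\lambda=-\sum w_i\partial_xH_i$ with $\lambda(1)=\nabla\Phi(x(1))$. Define

$$h_i(t)=H_i(x(t),\lambda(t),t)-\int^t\sum_j w_j\,\partial_tH_j ,$$

up to a common additive constant. The first variation formula and a differentiation give

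$$\frac{d}{d\sigma}g(y+\sigma\Delta)\Big|_{\sigma=0}=\int_T h\cdot\dot\Delta\,dt,\qquad \dot h\cdot v=\omega(w,v)\quad(v\in R^4).\tag{3}$$

Here $\omega(t)$ is the antisymmetric form

$$\omega(e_j,e_i)=(\partial_t+f_j\cdot\partial_x)H_i-(\partial_t+f_i\cdot\partial_x)H_j .$$

**Definition 2:** A path is an *extremal* if $w\cdot h=\min_i h_i$ almost everywhere.

These are the desirable points of the strong variations algorithm in [14]. By (3), every local minimizer is an extremal. Along an extremal, $\min_i h_i$ has derivative $\omega(w,w)=0$ almost everywhere. For extremals we therefore choose the additive constant so that

$$h_i\ge0,\qquad w_ih_i=0 .\tag{4}$$

## 3. A Model Problem and Its Perturbations

We use three small parameters $\alpha$, $\eta$, $\gamma$, chosen in this order, and we put $\delta=\eta^5$. The positive constants $C$ and $\kappa$, and those in $O(\cdot)$, depend only on $\alpha$ and $n$. We write $o(1)$ for a quantity which tends to zero with $\gamma$ when $\alpha$ and $\eta$ are fixed, uniformly in everything else.

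Define linear forms on $R^4$ by

$$\begin{aligned}\ell_1&=-y_2+2y_3+y_4, &\ell_3&=\ell_1+2\ell_2-\alpha y_1,\\ \ell_2&=y_1-y_3-2y_4, &\ell_4&=2\ell_1+\ell_2-\alpha y_2 .\end{aligned}$$

They satisfy

$$\ell_i(e_i)=0,\qquad \ell_i(e_j)\ne0\quad(j\neq i).\tag{5}$$

We call the hyperplane $\ell_i=0$ *road* $i$. A curve with velocity $w$ in the simplex is *free* if $w_i\ell_i(y)=0$ almost everywhere, for each $i$. A *crossing* is a point on two roads.

Let $\Sigma$ be the intersection of roads 1 and 2, with Euclidean coordinates $(y_1,y_2)$. The coordinate sum on $\Sigma$ is $\frac43(y_1+y_2)$. Let $\Pi$ be the projection onto $\Sigma$ along the span of $e_1$ and $e_2$.

In the plane with coordinates $(\ell_2,\ell_1)$, the four controls have velocities $(1,0)$, $(0,-1)$, $(-1,2)$ and $(-2,1)$. Roads 1 and 2 are the axes. When $y_1>0$ and $2/3<y_2/y_1<3/2$, roads 3 and 4 are slowly moving lines which cross in the positive quadrant, and no three roads meet.

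There are thus four free *cycles* from a point of $\Sigma$ back to $\Sigma$. Their control sequences are 1342, 142, 132 and 1432, and we call the first one *short*. Let $j_1=1$ if the second control is 4, and $j_2=1$ if the last but one is 3; otherwise these numbers are zero. The initial and final points $y^-$, $y^+$ of a cycle satisfy

$$\begin{aligned}y_1^+-y_1^-&=\alpha\left[\tfrac12(1-j_1)y_1^++j_1y_2^-\right],\\ y_2^+-y_2^-&=\alpha\left[\tfrac12(1-j_2)y_2^-+j_2y_1^+\right].\end{aligned}\tag{6}$$

**Definition 3:** A *cell* consists of any cycle followed by three short cycles, with $0.9\le y_2/y_1\le1.1$ throughout. Its ends are its *corners*, and its *size* is the coordinate sum of its last corner. A *tail* is a concatenation of infinitely many cells which issues from the origin and ends at a point $p\in\Sigma$.

There are four types of cell. Each type takes its first corner to its last by a linear map $\Theta:\Sigma\to\Sigma$, the composition of the projections along the successive control directions. By (6),

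$$\Theta=I+\alpha\begin{pmatrix}2-j_1/2&j_1\\ j_2&2-j_2/2\end{pmatrix}$$

up to an absolute multiple of $\alpha^2$. The symmetric part of this matrix is at least $\frac12I$. Hence

$$|\Theta^{-1}|\le1-\alpha/4 .\tag{7}$$

The *moments* of a curve are

$$A_1=\int y_2\,dy_1,\qquad A_2=\alpha^{-1}\int\ell_2\,dy_1,\qquad A_3=\int y_2^2\,dy_1 .$$

They are homogeneous of degrees $d_1=d_2=2$ and $d_3=3$. The *normalized moments* of a tail ending at $p$ are the numbers $A_l/p_1^{d_l}$. Put $A^\circ=(\frac12,\frac3{20},\frac13)$. The next lemma is proved in Appendix A.

**Lemma 1:** There are absolute constants $K\ge1$ and $\xi_*>0$ with the following property. For small $\alpha$ there are cones

$$\Sigma_j=\{p\in\Sigma:\ p_1>0,\ |p_2/p_1-1|\le\theta_j\},\qquad 0<\theta_1<\theta_0\le K\alpha,$$

such that, for every $p\in\Sigma_0$ and every $\xi\in R^3$ with $|\xi|\le\xi_*$, some tail ending at $p$ satisfies:

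(i) Its normalized moments are within $K\alpha$ of $A^\circ+\xi$, and $0.99\le y_2/y_1\le1.01$ throughout.

(ii) Each corner $p'$ with $p'_1\le\frac34p_1$ lies in $\Sigma_1$, and the part of the tail ending at $p'$ has normalized moments within $K\alpha$ of $A^\circ$.

Moreover, the number of such tails which differ pairwise in a cell with $y_1\ge\frac34p_1$ tends to infinity as $\alpha\to0$, uniformly in $p$ and $\xi$.

A *trimmed cell* is obtained from a cell of size $s$ by deleting an initial arc and appending an arc of control 1, each of duration between $\eta s$ and $3\eta s$. Around each crossing time we place a *window* of radius $\eta s$, and we extend the last window to the end of the trimmed cell. The remaining intervals are *runs*. A run is labelled by its control, and a window by its two roads. By (5) and compactness:

- The number of runs is bounded, each has length at least $\kappa s$, and all four controls occur on runs.
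- On each run or window, $|\ell_i|\le C\eta s$ for labelled $i$, and $|\ell_i|\ge\kappa\eta s$ for unlabelled $i$.

We next describe how to join a point $b\in R^4$ to a point of the form $b+p+a_1e_1+a_2e_2$. Suppose that $p\in\Sigma_0$ has coordinate sum $s$ and that

$$|a_1-2\eta s|\le\eta s/2,\qquad |a_2|\le\gamma^{1/3}s .\tag{8}$$

Take a tail ending at $p$. Change the duration of its last arc, which has control 2, by $a_2$. Append control 1 for time $a_1$, and translate the curve by $b$. Only the appended arc contributes to the following integral:

$$\int\sum_i w_i\,\ell_i(y-b)^2\,dt=a_1a_2^2 .\tag{9}$$

After each earlier corner, of coordinate sum $s'$, we mark a *cut point* at a delay of $2\eta s'$. The cut points divide the curve into translates of trimmed cells, with an error $O(\gamma^{1/3}s)$ in the last piece.

**Definition 4:** A *completion* of a path $y$ on $[t^-,t^+]$ about $b$ agrees with $y$ outside this interval. It joins $b$ to $y(t^+)$ as above, and it joins $y(t^-)$ to $b$ by the image of such a curve under the reflection $y(t)\mapsto-y(-t)$.

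Choose $y_+=p+2\eta s\,e_1$ with $p\in\Sigma$, $p_1=p_2$ and $s(1+2\eta)=1$. Let $y^*$ join $-y_+$ to $y_+$ through the origin in this way, with tails given by Lemma 1 for $\xi=0$. Put $A_l^*=A_l(y^*)$.

We now define the *model problem*. Write $Y=(x_1,x_2,x_3,t-x_1-x_2-x_3)$. Under control $i$, with $\delta_{i1}$ the Kronecker symbol, let

$$\begin{gathered}\dot Y=e_i,\qquad \dot x_4=\delta_{i1}Y_2,\qquad \dot x_5=\delta_{i1}\ell_2(Y)/\alpha,\qquad \dot x_j=0\quad(j>5),\\ L=\ell_i(Y)^2+\gamma\,\delta_{i1}Y_2^2,\\ \Phi=|Y-y_+|^2+\tfrac12\gamma^2\left[(x_4-A_1^*)^2+(x_5-A_2^*)^2\right].\end{gathered}\tag{10}$$

Initially $Y=-y_+$ and the other states vanish. Fix a closed ball, independent of $\eta$ and $\gamma$, which contains the unit neighborhood of every model trajectory.

**Definition 5:** $\mathcal N$ is the set of problems whose initial state is at distance less than $\gamma^3$ from that of the model, and whose functions $f$, $L$, $\Phi$ are at $C^2$ distance less than $\gamma^3$ from those of the model, for $x$ in this ball and $t\in T$.

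Let $\pi_1=dy_2\wedge dy_1$ and $\pi_2=\alpha^{-1}\ell_2\wedge dy_1$. The exterior derivative of $\sum\ell_i^2dy_i+\gamma y_2^2dy_1$ is

$$\Omega_\gamma(y)=2\sum_i\ell_i(y)\,\ell_i\wedge dy_i+2\gamma y_2\pi_1 .$$

It is linear in $y$. We say that a function $a^y(t)$, depending on the path $y$, is *of order* $\theta$ if

$$|a^y|+|\dot a^y|\le C\theta,\qquad |a^y(t)-a^{\bar y}(t)|\le C\theta\left(|\Delta(t)|+\|\Delta\|\right),\qquad \Delta=y-\bar y .$$

The following lemma contains all that we need about the perturbed problems. It is proved in Appendix B.

**Lemma 2:** For every problem in $\mathcal N$, the cost and the moments are of order 1, and the cost differs from the model cost by $O(\gamma^3)$. Furthermore,

$$\omega^y(t)=\Omega_\gamma\big(y(t)+\beta^y(t)\big)+\gamma^2\sum_{l=1}^2\big(A_l(y)-A_l^*+\zeta_l^y(t)\big)\pi_l ,\tag{11}$$

where $\beta$ is of order $\gamma^3$ and $\zeta_l$ is of order $\gamma$. Up to a common constant and a term of order $\gamma^2$,

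$$h_i(1)=\ell_i(y(1))^2+2(y(1)-y_+)_i+\gamma\,\delta_{i1}y_2(1)^2 .\tag{12}$$

## 4. Stability Properties of Guided Extremals

Fix a problem in $\mathcal N$ and a *centre* $b\in R^4$ with $|b|\le\gamma$. Let $t_b$ be the coordinate sum of $b$. For a path $y$ and an interval $I$, put

$$z_i=\ell_i(y-b),\qquad q_i=h_i-z_i^2,\qquad \rho=\omega-\Omega_0(y-b),\qquad \nu=\omega-\Omega_\gamma(y-b),$$

$$E_I(y)=\int_I\sum_iw_iz_i^2\,dt,\qquad G_I(y)=\int_I(y_2-b_2)^2\,dy_1 .$$

By (3),

$$\dot q\cdot v=-2\sum_iw_iz_i\,\ell_i(v)+\rho(w,v).\tag{13}$$

Bars will denote the quantities belonging to a second path $\bar y$. We write $\Delta=y-\bar y$ and $\mu=\gamma^2\|\Delta\|$. The coordinates of $\Delta$ add up to zero, so the additive constant in $q$ does not affect $q\cdot\Delta$. Lemma 2 gives

$$\begin{gathered}|\dot\rho|\le C\gamma,\qquad |\rho-\bar\rho|\le C(\gamma|\Delta|+\mu),\\ (q-\bar q)(1)\cdot\Delta(1)\ge|\Delta(1)|^2-C\mu^2 .\end{gathered}\tag{14}$$

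We shall also use the following consequence of integration by parts. If $|I|\le Cs$ and two curves stay within $Cs$ of $b$ on $I$, then their values of $E_I$, and of $G_I$, differ by at most $Cs^2\sup_I|\Delta|$.

**Definition 6:** A path *follows* a trimmed cell of size $s$ on an interval if, on that interval, $y-b$ is within $\delta s$ of a time translate of the trimmed cell and $|\rho|\le\delta s$. It is *guided* on $[t^+,1]$ if there are times $t^+=t_0<\dots<t_{N+1}=1$ such that it follows a trimmed cell, of size $s_k$, on each $I_k=[t_k,t_{k+1}]$.

On $I_k$, both $t-t_b$ and $|I_k|$ are comparable to $s_k$. The sizes therefore grow geometrically.

We state the next three lemmas to the right of $t_b$. They apply on the left by reflection, where the last inequality in (14) is trivial because $\Delta(-1)=0$.

**Lemma 3:** If an extremal follows a trimmed cell of size $s$ on $I$, then on $I$

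$$|q|\le C\big((sE_I)^{1/2}+s\sup_I|\rho|\big).$$

On each run or window, the unlabelled controls satisfy $h_i\ge\kappa\eta^2s^2$ and are not used.

**Proof:** By (13) and the Schwarz inequality, the oscillation of $q$ has the stated bound. Each control has $\int_Iw_i\ge\kappa s$, and (4) gives $|\int_Iw_iq_i|\le E_I$. Since $E_I\le C\delta s^3$, the first assertion follows. In particular $|q|\le C\eta^{5/2}s^2$, whereas $z_i^2\ge\kappa\eta^2s^2$ for unlabelled $i$. ∎

For a guided path $\bar y$, let $|\Delta|_j$ be the largest value of $|\Delta|$ at an endpoint of a run or window of $I_j$. Define

$$Q_k=|\Delta(1)|^2+\int_{t_k}^1|\Delta|^2dt+\sum_{j\ge k}s_j|\Delta|_j^2 .$$

**Lemma 4:** Let $\bar y$ be an extremal which is guided on $[t^+,1]$. Let $y$ be any path with $|\Delta(t)|\le\delta|t-t_b|$ there. Then, for each $k$,

$$\int_{t_k}^1h\cdot\dot\Delta\,dt+(q-\bar q)(t_k)\cdot\Delta(t_k)\ge\kappa Q_k-C\mu^2 .\tag{15}$$

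**Proof:** Let $\chi(t)$ be the weight which $w(t)$ gives to the unlabelled controls, and let $m_j=\int_{I_j}\chi$. By Lemma 3, $\bar w$ does not use these controls. Thus $m_j$ is a sum of boundedly many increments of coordinates of $\Delta$, and $m_j\le C\delta s_j$. Put $Z_i=\ell_i(\Delta)$ and

$$M=\sum_{j\ge k}s_j^2m_j,\qquad P=\int_{t_k}^1\sum_{i\text{ labelled}}Z_i^2\,dt .$$

We first show that

$$Q_k\le C\big(P+|\Delta(1)|^2+\delta M\big).\tag{16}$$

Let $\varepsilon_j$ be $m_j$ plus the supremum of the labelled $|Z_i|$ over the runs of $I_j$. On a run, $\Delta$ oscillates by $O(m_j)$. Hence $\sum_{j\ge k} s_j\varepsilon_j^2\le C(P+\delta M)$.

Up to errors $O(\varepsilon_j)$, the vector $\Delta$ is constant on each run and lies in the road of that run. Across a window labelled $i,i'$ it changes by a multiple of $e_i-e_{i'}$. If the cell goes straight through the crossing, this multiple is $O(\varepsilon_j)$ by (5). If the cell turns, the values before and after have the same projection onto the intersection of the two roads, along the span of $e_i$ and $e_{i'}$. Consecutive projections differ by a multiple of the control direction between them. Therefore

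$$\Pi\Delta(t_{j+1})=\Theta_j\Pi\Delta(t_j)+O(\varepsilon_j).$$

By (7), $|\Pi\Delta(t_j)|\le C(|\Delta(1)|+\sum_{l\ge j}\varepsilon_l)$. The vector $\Delta(t_j)$ has zero coordinate sum and satisfies $\ell_1(\Delta(t_j))=O(\varepsilon_j)$, so it obeys the same bound. By (5), so does $\Delta$ on every run of $I_j$. On a window labelled $i,i'$, $|\Delta|$ is at most a constant times the sum of its initial value, $|Z_i|$ and $m_j$. Since the $s_j$ grow geometrically, the discrete Hardy inequality gives (16).

Next, (4), (13) and an integration by parts show that the left side of (15) equals

$$\int\bar h\cdot w+(q-\bar q)(1)\cdot\Delta(1)+\int\sum_i\Gamma_i-\int\big[(\rho-\bar\rho)(w,\Delta)+\bar\rho(\dot\Delta,\Delta)\big].\tag{17}$$

The integrals are over $[t_k,1]$, and

$$\Gamma_i=2\bar w_iZ_i^2+(3Z_i^2+4\bar z_iZ_i)\dot\Delta_i .$$

By Lemma 3, the first term in (17) is at least $\kappa\eta^2M$.

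For unlabelled $i$ we have $\Gamma_i=O(\delta s_j^2\chi)$. On a run labelled $i$ we have $\Gamma_i=2Z_i^2+O(\delta s_j^2\chi)$. On a window labelled $i,i'$, put $a=\ell_i(e_{i'})$. Then $\dot Z_i=-a\dot\Delta_i+O(\chi)$ and $\dot{\bar z}_i=a(1-\bar w_i)$, so

$$\Gamma_i=2Z_i^2-\frac1a\frac d{dt}\big(Z_i^3+2\bar z_iZ_i^2\big)+O(\delta s_j^2\chi).$$

The boundary terms are $O(\eta s_j|\Delta|_j^2)$. Consequently

$$\int\sum_i\Gamma_i\ge2P-C(\eta Q_k+\delta M).$$

It remains to bound the last integral in (17). By (14), its first part is $O(\gamma Q_k+\mu Q_k^{1/2})$. On a run, the integrand of its second part is $O(\delta s_j^2\chi)$. On a window, $\dot\Delta=\dot\Delta_ie+O(\chi)$ with $e=e_i-e_{i'}$. We integrate $\dot\Delta_i\,\bar\rho(e,\Delta)$ by parts and use $\bar\rho(e,e)=0$, $|\bar\rho|\le\delta s_j$ and $|\dot{\bar\rho}|\le C\gamma$. The second part is then $O(\delta Q_k+\delta M)$.

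Thus (17) is at least

$$2P+|\Delta(1)|^2+\kappa\eta^2M-C\big(\eta Q_k+\delta M+\mu Q_k^{1/2}+\mu^2\big).$$

For small $\eta$, this and (16) imply (15). ∎

The estimate (15) controls $\Delta$ in $L_2$. For two extremals we need a sharper bound in $L_1$.

**Lemma 5:** In Lemma 4, suppose that $y$ is also an extremal and is guided by the same trimmed cells on the same intervals. Then

$$|\Delta(1)|+\int_{t^+}^1|\Delta|\,dt\le C\big(|(q-\bar q)(t^+)|+\mu\big).$$

**Proof:** By (4), $h\cdot\dot\Delta\le0$. Writing $\psi=q-\bar q$, we obtain from (15)

$$Q_k\le C\big(|\psi(t_k)|^2/s_k+\mu^2\big).\tag{18}$$

Fix $k<N$ and put $\varepsilon=(\eta s_kQ_k)^{1/2}+s_k\mu$. We subtract the two equations (13). By (14) and an integration by parts, the terms in $\rho$ contribute $O(\varepsilon)$ on each run or window. On a window,

$$\int(w_iz_i-\bar w_i\bar z_i)=\int w_iZ_i+[\bar z_i\Delta_i]-\int\dot{\bar z}_i\Delta_i=O(\varepsilon),$$

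so $\psi$ changes by $O(\varepsilon)$. On a run labelled $i$, both paths use control $i$. Hence $\psi\cdot v$ changes by $O(\varepsilon|v|)$ whenever $\ell_i(v)=0$. On such a run we also have $\psi_i=\bar z_i^2-z_i^2=O(\varepsilon)$.

Take $v\in\Sigma$ and carry it through the cell. Before each turn, add the multiple of the current control direction which puts it on the next road. This changes $\psi\cdot v$ by $O(\varepsilon|v|)$ in all, so

$$\psi(t_{k+1})\cdot\Theta_kv=\psi(t_k)\cdot v+O(\varepsilon|v|).$$

The runs on either side of the last window show that $\psi_1(t_{k+1})$ and $\psi_2(t_{k+1})$ are $O(\varepsilon)$.

Let $\Lambda_k$ be the norm of the restriction of $\psi(t_k)$ to $\Sigma$, plus $|\psi_1(t_k)|+|\psi_2(t_k)|$. This is comparable to $|\psi(t_k)|$. By (7) and (18),

$$\Lambda_{k+1}\le(1-\alpha/4+C\eta^{1/2})\Lambda_k+Cs_k^{1/2}\mu .$$

For small $\eta$ it follows that $\sum\Lambda_k\le C(\Lambda_0+\mu)$. Finally, (18) gives $\int_{I_k}|\Delta|\le C(\Lambda_k+s_k^{1/2}\mu)$ and $|\Delta(1)|\le C(\Lambda_N+\mu)$. ∎

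Close to the centre a cruder calculation is enough.

**Lemma 6:** Let $I=[t^-,t^+]$ have length at most $Cr$, and let $y$ and $\bar y$ be any paths within $Cr$ of $b$ on $I$. Let a superscript $\sigma$ refer to $\bar y+\sigma\Delta$, and put $F_I=E_I+\gamma G_I$. Then

$$\begin{aligned}\int_0^1\Big(\int_Ih^\sigma\cdot\dot\Delta\,dt-[q^\sigma\cdot\Delta]_{t^-}^{t^+}\Big)d\sigma={}&F_I(y)-F_I(\bar y)\\&+O\Big(\gamma r^2\max_\pm|\Delta(t^\pm)|+r^2\sup_{I,\sigma}|\nu^\sigma|\Big).\end{aligned}$$

**Proof:** By (3), $\int_Ih\cdot\dot\Delta=[h\cdot\Delta]-\int_I\omega(w,\Delta)$. The derivative of the line integral $F_I$ in the direction $\Delta$ is

$$\Big[\sum_iz_i^2\Delta_i+\gamma(y_2-b_2)^2\Delta_1\Big]-\int_I\Omega_\gamma(y-b)(w,\Delta).$$

Subtract and integrate over $\sigma$. ∎

## 5. The Construction of Wells

Let $c^*$ be the model cost of $y^*$, and put $\mathcal I=(c^*-\alpha\gamma,\ c^*+\alpha\gamma)$. Fix a problem in $\mathcal N$ and a target $c\in\mathcal I$. For a path with $y(t_b)=b$, define the *residuals*

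$$R_0=\frac{b+\beta^y(t_b)}{\gamma^2},\qquad R_l=A_l(y)-A_l^*+\zeta_l^y(t_b)\quad(l=1,2),\qquad R_3=\frac{g(y)-c}{\gamma}.$$

By (11), $R_0$, $R_1$ and $R_2$ together are the six coordinates of $\nu(t_b)/\gamma^2$.

**Definition 7:** A *stage* of scale $r=2^{-k}$ consists of a centre $b$, an interval $I=[t^-,t^+]$ with $0.9r\le\pm(t^\pm-t_b)\le1.1r$, and paths $\bar y$, $\tilde y$ such that:

(i) If $r<1$, then $\bar y$ is an extremal, it is guided on both sides of $I$ at distance at most $\delta s_j/2$ from its trimmed cells, and $|\bar q(t^\pm)|^2\le\eta^{1/2}\gamma r^4$. If $r=1$, then $I=T$, $b=0$ and $\bar y=\tilde y=y^*$.

(ii) The path $\tilde y$ is a completion of $\bar y$ on $I$ about $b$, with tails given by Lemma 1, and $E_I(\tilde y)\le\eta^{1/2}\gamma r^3$.

(iii) The residuals of $\tilde y$ satisfy $|R_0|\le r^2$ and $|R_l|\le5K\alpha r^{d_l}$ for $l=1,2,3$.

By Lemma 2, the stage of scale 1 satisfies (iii). At any stage, (iii) implies $|b|\le\gamma$. Together with (11), it also gives

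$$|\nu^y(t)|\le C\gamma^2\big(r+|t-t_b|+\|y-\tilde y\|\big)\qquad\text{if }|y(t_b)-b|\le Cr .\tag{19}$$

Given a stage, choose cut points $\tau^-<t_b<\tau^+$ of $\tilde y$, at distances between $\eta r/2$ and $\eta r$ from $t_b$. Let

$$V=\{y\in\mathcal Y:\ |y(t)-\tilde y(t)|\le\delta|t-t_b|\ \text{ for }t\notin(\tau^-,\tau^+)\},$$

and let $y'$ minimize $g$ on this compact set.

**Lemma 7:** For $0<d\le\gamma r^3$, the set $W=\{y\in V:\ g(y)\le g(y')+d\}$ is a well of depth $d$. Its elements are within $o(1)r$ of $\tilde y$ outside $(\tau^-,\tau^+)$. Moreover,

$$E_I(y')\le C\gamma r^3,\qquad |g(y')-g(\tilde y)|\le C\eta^{1/2}\gamma r^3,\qquad \|y'-\tilde y\|\le C\eta r^2 .\tag{20}$$

**Proof:** Let $y\in V$ and $\Delta=y-\bar y$. Let $Q$ be the sum of the quantities $Q_0$ on the two sides of $I$; if $r=1$, put $Q=|\Delta(1)|^2$. Then $\|\Delta\|\le C(r^2+Q^{1/2})$ and $r|\Delta(t^\pm)|^2\le CQ$.

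We integrate (3) along the segment from $\bar y$ to $y$. Outside $I$ we apply Lemma 4 to $\bar y+\sigma\Delta$. Inside $I$ we apply Lemma 6 and (19). This gives

$$g(y)-g(\bar y)\ge\kappa Q+[\bar q\cdot\Delta]_{t^-}^{t^+}+F_I(y)-F_I(\bar y)-C\gamma^2r^3 .$$

For $r=1$ we use (14) in place of Lemma 4. In that case (12) gives $\bar q(1)\cdot\Delta(1)=O(\gamma|\Delta(1)|)$.

Lemma 6 also gives

$$g(\tilde y)-g(\bar y)=F_I(\tilde y)-F_I(\bar y)+O(\gamma^2r^3).$$

We subtract, and use conditions (i) and (ii), to obtain

$$g(y)-g(\tilde y)\ge\kappa Q+E_I(y)+\gamma\big(G_I(y)-G_I(\tilde y)\big)-C\eta^{1/2}\gamma r^3 .\tag{21}$$

Since $g(y')\le g(\tilde y)$, every $y\in W$ satisfies

$$Q+E_I(y)\le C\gamma r^3 .\tag{22}$$

As $\Delta$ is Lipschitz, (22) gives $|\Delta|\le C\gamma^{1/3}r$ outside $I$ and at its endpoints.

We claim that $|y-\tilde y|=o(1)r$ on $[\tau^+,t^+]$ as well. Otherwise, translate by $b$, rescale by $r$, and let $\gamma\to0$ along a sequence of counterexamples. By (8) and (22), a subsequence of the pairs $(y,\tilde y)$ converges to two distinct free curves with the same final point. The second is a finite union of trimmed cells, and the first lies in its $\delta$-tube.

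Follow both curves backwards. They can separate only at a crossing, say of roads $i$ and $j$. Just before that time a free curve uses only these two controls. It cannot use both in every left neighborhood, since by (5) it would then be off both roads. Thus the first curve continues backwards along the wrong road. It moves away from the second at a rate of at least $1$, and leaves the tube within a time $O(\delta s)$, where $s$ is the size of the cell. This happens before it reaches $\tau^+$, which is the beginning of a run. We have a contradiction. The same argument applies on the left.

It follows that $W$ lies in the interior of $V$. Hence $W$ is a well and $y'$ is an extremal.

On $(\tau^-,\tau^+)$, both $y'$ and $\tilde y$ are within $C\eta r$ of $b$. Thus $\sup|y'-\tilde y|\le C\eta r$, and so $|G_I(y')-G_I(\tilde y)|\le C\eta r^3$. Now (21) gives the second estimate in (20).

If $r<1$, then by (19) $y'$ is guided by the same cells as $\bar y$, and it follows the outermost cells of $\tilde y$ in $I$. Lemma 3, applied to the latter, shows that its $q(t^\pm)$ is $O(\gamma^{1/2}r^2)$. Lemma 5, with $\Delta=y'-\bar y$, yields

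$$|\Delta(1)|+\int_{T\setminus I}|\Delta|\le C\big(\gamma^{1/2}r^2+\gamma^2\|\Delta\|\big).$$

Since $\int_I|\Delta|\le Cr^2$, the left side is $O(\gamma^{1/2}r^2)$. For $r=1$ this bound follows directly from (22). Adding $\int_I|y'-\tilde y|\le C\eta r^2$ proves the last estimate in (20). ∎

We pass to the scale $r'=r/2$ as follows.

**Construction:**

**Step 1:** Compute $y'$ as above. Choose cut points of $\tilde y$ on both sides of $t_b$, at distances between $0.48r$ and $0.52r$. Let $I'$ be the interval between them.

**Step 2:** Let $\hat y$ be a completion of $y'$ on $I'$ about $b$. Going inwards, its tails repeat the cell types of $\tilde y$ until they have passed $\tau^\pm$ by one cell, and then continue as in Lemma 1 with $\xi=0$. Let $\hat R_l$ be its residuals.

**Step 3:** Set $b'=b-\gamma^2\hat R_0$.

**Step 4:** Let $\tilde y'$ be a completion of $y'$ on $I'$ about $b'$, with tails given by Lemma 1. Use $\xi=0$ on the left. On the right use $\xi_l=-\hat R_l/p_1^{d_l}$, where $p$ is the final point of the right tail.

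**Lemma 8:** Starting from the stage of scale 1, the construction can be repeated indefinitely, whichever tails are chosen in Step 4. Each time, $(b',I',y',\tilde y')$ is a stage of scale $r'$.

**Proof:** By Lemma 7 and (19), $y'$ follows the trimmed cells of $\tilde y$ in $I$ with $|t-t_b|\ge r/4$, and $|\rho|\le C\gamma r$ on them. On the run just outside either end of $I'$, it uses control 1, so $z_1$ is constant there. By (20), $|z_1|\le C\gamma^{1/2}r$.

The points $p$ which occur in Step 2 are within $o(1)r$ of corners of the old tails, and these corners lie in $\Sigma_1$. Hence $p\in\Sigma_0$, and (8) holds with $|a_2|\le C\gamma^{1/2}r$. The number of repeated cells is bounded independently of $\gamma$ and $r$, so these cells stay within $o(1)r$ of the old ones. In particular, their innermost corners lie in $\Sigma_0$.

Thus $\hat y$ exists, belongs to $V$, and is everywhere within $C\eta r$ of $y'$. By (9), $E_{I'}(\hat y)\le C\eta\gamma r^3$. The minimality of $y'$, Lemma 6 and (19) give

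$$0\le g(\hat y)-g(y')=-E_{I'}(y')+O(\eta\gamma r^3).$$

Hence both $E_{I'}(y')$ and $g(\hat y)-g(y')$ are $O(\eta\gamma r^3)$. Lemma 3, applied to the cells just inside $I'$, shows that $y'$ satisfies

$$|q|^2\le C\eta\gamma r^4\quad\text{at both ends of }I'.\tag{23}$$

By (20), $\|\hat y-\tilde y\|\le C\eta r^2$ and $|g(\hat y)-g(\tilde y)|\le C\eta^{1/2}\gamma r^3$. Both paths pass through $b$. For small $\eta$, Lemma 2 therefore gives

$$|\hat R_0|\le2r^2,\qquad |\hat R_l|\le6K\alpha r^{d_l}\quad(l=1,2,3).$$

In particular $|b'-b|\le2\gamma^2r^2$. This change of centre preserves (8), (23) and the condition $p\in\Sigma_0$. Also $E_{I'}(\tilde y')=O(\eta\gamma r^3)$ with respect to either centre. On both sides $r'/4\le p_1\le r'$, so $|\xi|$ is at most an absolute multiple of $\alpha$. For small $\alpha$, Step 4 is therefore possible. For small $\eta$, we have proved condition (ii) and the bound on $q$ in condition (i).

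We turn to (iii). Since $\|\tilde y'-\hat y\|\le Cr^2$, a function of order $\theta$ changes by $O(\theta r^2)$ when $(\hat y,t_b)$ is replaced by $(\tilde y',t_{b'})$. As $b'=-\beta^{\hat y}(t_b)$, the new $R_0$ is $O(\gamma r^2)$.

By Lemma 1(ii), both tails of $\hat y$ have normalized moments within $K\alpha+C\eta$ of $A^\circ$. The two paths have the same endpoints on $I'$, so the differences of their moments $A_1$ and $A_2$ are unchanged by a common translation. Lemma 6 gives

$$g(\tilde y')-g(\hat y)=\gamma\big(G_{I'}(\tilde y')-G_{I'}(\hat y)\big)+O(\eta\gamma r^3).$$

The modified last arcs and the change of centre contribute $O(\eta r^{d_l})$ to the moment $A_l$. Comparing the four tails, we find that the new residuals $R_l'$ satisfy

$$|R_l'-\hat R_l-p_1^{d_l}\xi_l|\le(4K\alpha+C\eta)(r')^{d_l},\qquad l=1,2,3 .$$

By the choice of $\xi$, this proves (iii).

Finally, the cells of $\tilde y$ in $I\setminus I'$ join the guiding cells. Their sizes exceed $r/3$. A step of scale $r$ moves the centre by $o(1)r$, and it moves the extremal by $o(1)r$ outside the interval $I$ of that step. The total displacement over this step and all later ones is therefore $o(1)r$, which is less than $\delta r/6$. The bound on $\rho$ in Definition 6 follows from (19) at the new stage. This completes (i). ∎

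We can now prove the main result.

**Theorem 1:** Let $n\ge5$ and $D>0$. The parameters $\alpha,\eta,\gamma$ can be chosen so that the following holds for every problem in the open set $\mathcal N$, every $c\in\mathcal I$ and all sufficiently small $d>0$. The relaxed problem has at least $d^{-D}$ pairwise disjoint wells $W$ of depth $d$ with

$$|g(W)-c|\le d/4 .$$

The threshold for $d$ does not depend on the problem or on $c$.

**Proof:** Choose $\alpha$ so small that $6K\alpha\le1/32$ and Lemma 1 supplies at least $8^{D+1}$ different tails. Then choose $\eta$ and $\gamma$ small enough for the preceding lemmas.

Given $d\le\gamma$, take $r=2^{-k}$ with $\gamma r^3/8<d\le\gamma r^3$. By Lemmas 7 and 8, each stage of this scale yields a well of depth $d$ with

$$|g(W)-c|\le(5K\alpha+C\eta^{1/2})\gamma r^3\le d/4 .$$

The choices of the right tail in Step 4 give at least $8^{k(D+1)}$ sequences of stages. Consider two of them which first differ at the scale $r'$. Their right tails at that scale have the same final point. Followed backwards, they take different roads at a crossing with $y_1\ge\frac34p_1$. They therefore differ by at least $\kappa r'$ at a time more than $0.6r'$ after the centre.

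This time lies outside the intervals $I$ of all later stages. By Lemma 7 and the displacement estimate in Lemma 8, the paths in each resulting well are within $o(1)r'$ of the corresponding completion at this time. The two wells are thus disjoint. Finally, $8^{k(D+1)}\ge d^{-D}$ for large $k$. ∎

## 6. Consequences for Descent Algorithms

**Definition 8:** An algorithm *descends along curves* if each iterate is joined to the next by a continuous curve in $\mathcal Y$ on which the cost does not exceed its initial value.

The strong variations algorithm ([9]; Algorithm 1 of [14]) has this property. It replaces the control by a minimizer of the Hamiltonian on a set which grows continuously with the step length, and its step size rule requires a decrease at every smaller step length.

**Theorem 2:** Let $\mathcal N$, $\mathcal I$ and $D$ be as in Theorem 1. For every problem in $\mathcal N$:

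(i) The costs of the relaxed strong local minimizers are dense in $\mathcal I$.

(ii) Every $c\in\mathcal I$ is the cost of an extremal, and the set $\{g\le c\}\subset\mathcal Y$ has infinitely many connected components.

(iii) For every $c\in\mathcal I$ and small $d$, there are at least $d^{-D}$ nonempty $L_1$-open sets of ordinary controls with the following property. An algorithm which descends along curves, started in any of them, has limiting cost within $2d$ of $c$. Runs started in different sets have no relaxed accumulation point in common.

(iv) For large $N$, the restriction of $g$ to the relaxed controls which are constant on $N$ equal subintervals has at least $\kappa_DN^D$ local minimizers, where $\kappa_D>0$ does not depend on $N$.

**Proof:** Part (i) follows from Theorem 1 and the remarks after Definition 1.

The set of extremals is compact ([14], Theorem 3 and Lemma 4). Hence (i) gives the first assertion of (ii). For the second, apply Theorem 1 with the target $c-d/2$. The set $W\cap\{g\le c\}$ is open and closed in $\{g\le c\}$. It therefore contains a component on which the minimum of $g$ lies in $[c-3d/4,\ c-d/4]$. Now let $d\to0$.

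For (iii), take the ordinary controls in $W\cap\{g<g(W)+d\}$. This set is open, and it is nonempty because ordinary controls are dense in $\mathcal Y$ [13]. The curves joining the iterates cannot leave $W$.

For (iv), note that $g$ is Lipschitz in the uniform norm, by Lemma 2. Take $d=C'/N$ with $C'$ large. The segment from a minimizer in $W$ to its piecewise linear interpolant lies in $\{g<g(W)+d\}$, and hence in $W$. A path minimizing $g$ among the piecewise linear paths in $W$ is then a local minimizer of the restricted problem. ∎

## Conclusion

Relaxation guarantees that the strong variations algorithm has accumulation points and that they satisfy the minimum principle. We have shown that no genericity assumption on the data can, in general, reduce the possible outcomes to a finite number. On an open set of problems, the limiting costs obtained from open sets of initial controls are dense in an interval.

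The wells constructed here are small, and we do not assert that their minimizers are strict. We also leave open whether the same phenomenon occurs for $n\le4$ or with fewer than four control values.

## APPENDIX A: Tails with Prescribed Moments

We prove Lemma 1. All constants in this appendix are absolute. By homogeneity we may take $p_1=1$.

For small $\xi$, choose functions $\varphi$ and $\psi$ on $[0,1]$ which vanish on $[0,\frac34]$, have $C^1$ norms $O(|\xi|)$, and satisfy

$$\varphi(1)=0,\qquad\int_0^1\varphi\,d\sigma=\xi_1,\qquad\int_0^1(2\sigma\varphi+\varphi^2)\,d\sigma=\xi_3,\qquad\psi(1)=\xi_2 .$$

To obtain $\varphi$, apply the inverse function theorem to linear combinations of two nonnegative bump functions supported in disjoint subintervals of $(\frac34,1)$.

We attach cells one at a time, going inwards from $p$. At a corner, put $\sigma=y_1$. Let $B$ be $\frac3{20}+\xi_2$ minus the moment $A_2$ of the cells already attached. Define the error

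$$\epsilon=\left(\frac{y_2-\sigma-\varphi(\sigma)}{\sigma},\ \ \frac{B-\frac3{20}\sigma^2-\psi(\sigma)}{\sigma^2}\right).$$

A cycle whose first arc lasts a time $\tau$ contributes $\tau^2/(2\alpha)$ to $A_2$. By (6), the next cell lowers $\sigma$ by $\vartheta\sigma$, where $\alpha\le\vartheta\le3\alpha$, and changes the error to

$$\epsilon'=\epsilon-\vartheta\big(v-v^*+O(|\xi|+|\epsilon|+\alpha)\big).$$

Here $v^*=(1,\frac3{10})$. According to the type of the cell, $v$ is one of the points

$$(1,\tfrac14),\qquad(\tfrac54,\tfrac14),\qquad(\tfrac45,\tfrac7{20}),\qquad(1,\tfrac7{20}).$$

The point $v^*$ is interior to their convex hull. Hence, when $|\xi|+|\epsilon|+\alpha$ is small, some type gives

$$|\epsilon'|^2\le|\epsilon|^2-\kappa\alpha|\epsilon|+C\alpha^2,\tag{A1}$$

while every type gives $|\epsilon'|\le|\epsilon|+C\alpha$.

Fix a large constant $K_0$, and put $\theta_0=K_0\alpha$ and $\theta_1=(K_0-\kappa/4)\alpha$. Initially $|\epsilon|\le\theta_0$. If $|\epsilon|\le\theta_0/2$, choose any type. Otherwise choose a type satisfying (A1); it lowers $|\epsilon|$ by at least $\kappa\alpha/4$. Then $|\epsilon|\le\theta_1$ at every later corner.

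The corners tend to the origin. Along the resulting tail, $y_2=y_1+\varphi(y_1)+O(\alpha y_1)$. Since $B\to0$, the value of $B$ at a corner is the moment $A_2$ of the part of the tail ending there. These facts give (i) and (ii), for $K$ large and $\xi_*$ small.

An arbitrary choice of type is available at least once in every $O(K_0)$ steps. The number of steps with $\sigma\ge\frac34$ is at least a constant times $1/\alpha$. This proves the last assertion. ∎

## APPENDIX B: Dependence on the Path and on the Data

We prove Lemma 2. If $a$ is of order $\theta$, then so are the constant function $a(1)$ and the integral $\int_{-1}^ta\,dy_i$. This follows from

$$\int_{-1}^t a\,dy_i-\int_{-1}^t\bar a\,d\bar y_i=\int_{-1}^t(a-\bar a)\,dy_i+\bar a(t)\Delta_i(t)-\int_{-1}^t\dot{\bar a}\,\Delta_i .$$

The same identity and Gronwall's inequality, applied forwards to the state equation and backwards to the costate equation, show that $x$ and $\lambda$ are of order 1. Hence so are the cost and the moments. Also, a function of $(x,\lambda,t)$ with $C^1$ norm $O(\theta)$ is of order $\theta$.

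Applying these rules to (10), we find successively that

$$Y(x(t),t)-y(t),\qquad x_{3+l}(1)-A_l(y),\qquad\lambda_{3+l}(t)-\gamma^2(A_l(y)-A_l^*)\qquad(l=1,2)$$

are of order $\gamma^3$. For the last of these we use the fact that the model Hamiltonians do not depend on $x_4$ or $x_5$. The estimate of the cost follows. So does (12), on inserting $\lambda(1)=\nabla\Phi(x(1))$ into $H_i$.

As a function of $(x,\lambda,t)$, the form $\omega$ of the model is $\Omega_\gamma(Y)+\lambda_4\pi_1+\lambda_5\pi_2$. For a problem in $\mathcal N$ it differs from this by $O(\gamma^3)$ in the $C^1$ norm. Hence

$$\omega^y(t)-\Omega_\gamma(y(t))-\gamma^2\sum_{l=1}^2(A_l(y)-A_l^*)\pi_l\tag{B1}$$

is of order $\gamma^3$.

It remains to check that the map $(\beta,\zeta)\mapsto\Omega_\gamma(\beta)+\zeta_1\pi_1+\zeta_2\pi_2$ is an isomorphism from $R^6$ onto the antisymmetric forms, uniformly for small $\gamma$. The $\ell_i$ are linearly independent. It is therefore enough that $\pi_1$, $\pi_2$ and the forms $\ell_i\wedge dy_i$ span. Writing $[ij]=dy_i\wedge dy_j$, we have

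$$\begin{aligned}\pi_1&=-[12],&\alpha\pi_2&=[13]+2[14],\\ \ell_1\wedge dy_1&=[12]-2[13]-[14],&\ell_2\wedge dy_2&=[12]+[23]+2[24],\\ \ell_3\wedge dy_3&=(2-\alpha)[13]-[23]+3[34],&\ell_4\wedge dy_4&=[14]-(2+\alpha)[24]+3[34].\end{aligned}$$

The first three span $[12]$, $[13]$ and $[14]$. Modulo these, the last three have determinant $3(4+\alpha)$. Decomposing (B1) by this isomorphism gives (11). ∎

## References

[1] A. Bernard and A. El Kharroubi, "Régulations déterministes et stochastiques dans le premier 'orthant' de $R^n$," Stochastics and Stochastics Reports, vol. 34, pp. 149-167 (1991).

[2] C. Bonatti and L. J. Díaz, "Persistent Nonhyperbolic Transitive Diffeomorphisms," Ann. of Math., vol. 143, pp. 357-396 (1996).

[3] A. Bressan, M. Mazzola and K. T. Nguyen, "Generic Uniqueness and Conjugate Points for Optimal Control Problems," arXiv:2501.10572 (2025).

[4] B. S. Goh, "Necessary Conditions for Singular Extremals Involving Multiple Control Variables," SIAM J. Control, vol. 4, pp. 716-731 (1966).

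[5] I. Kupka, "Counterexample to the Morse-Sard Theorem in the Case of Infinite-Dimensional Manifolds," Proc. Amer. Math. Soc., vol. 16, pp. 954-957 (1965).

[6] I. Kupka, "The Ubiquity of Fuller's Phenomenon," in Nonlinear Controllability and Optimal Control, H. J. Sussmann, ed., Dekker, pp. 313-350, 1990.

[7] A. Lerario, L. Rizzi and D. Tiberio, "A Sub-Riemannian Endpoint Map with No Regular Values," arXiv:2609.05991 (2026).

[8] J. N. Mather, "Variational Construction of Connecting Orbits," Ann. Inst. Fourier, vol. 43, pp. 1349-1386 (1993).

[9] D. Q. Mayne and E. Polak, "First-Order Strong Variation Algorithms for Optimal Control," JOTA, vol. 16, pp. 277-301 (1975).

[10] S. E. Newhouse, "Diffeomorphisms with Infinitely Many Sinks," Topology, vol. 13, pp. 9-18 (1974).

[11] J. E. Spingarn and R. T. Rockafellar, "The Generic Nature of Optimality Conditions in Nonlinear Programming," Math. Oper. Res., vol. 4, pp. 425-430 (1979).

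[12] B. Wang and I. Zelenko, "An Equiregular Counterexample to the Sard Conjecture for Sub-Riemannian Endpoint Maps," arXiv:2610.24080 (2026).

[13] J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, 1972.

[14] L. J. Williamson and E. Polak, "Relaxed Controls and the Convergence of Optimal Control Algorithms," Memorandum ERL-M424 (revised), Electronics Research Laboratory, University of California, Berkeley, 1974.

[15] M. I. Zelikin, L. V. Lokutsievskiy and R. Hildebrand, "Typicalness of Chaotic Fractal Behaviour of Integral Vortexes in Hamiltonian Systems with Discontinuous Right Hand Side," arXiv:1506.02320 (2015).
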